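# Shallow shadows from a union bound: A short proof of the log-depth performance guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main guarantee for shallow shadows, due to Bertoni, Haferkamp, Hinsche, Ioannou, Eisert and Pashayan. It states that, for typical input states, brickwork Clifford measurements of logarithmic depth are as sample efficient as global Clifford measurements, and remain efficient for local observables. The original proof sums over configurations of arbitrarily many domain walls. We instead write each eigenvalue of the measurement channel as the probability that a random set of qubits covers the support of a Pauli string. A union bound then reduces the theorem to the average purity of two neighbouring qubits, which a four-term recursion controls. The proof improves the original constants. Separately, we show that the required depth, $\log n/\log(25/16)$, is optimal to leading order.

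## I. Introduction

Classical shadows [1] predict many properties of an unknown quantum state from randomized measurements. Single-qubit Clifford rotations suit local observables. Global Clifford rotations suit observables of small Frobenius norm, but need deep circuits. Shallow shadows [2, 3] lie in between: the rotation is a depth-$d$ brickwork circuit of random two-qubit Clifford gates on $n$ qubits.

The sample complexity for typical states is governed by the *locally scrambled shadow norm* $\|O\|_{\rm LS}$ [4, 5]. The main theorem of Bertoni et al. [2] asserts that, at depth $d=\Theta(\log n)$, every traceless observable satisfies

$$\|O\|_{\rm LS}^2\le 2\left(1+\frac1{\mathrm{poly}(n)}\right)\|O\|_F^2, \tag{1}$$

and that, if the support of $O$ has diameter $\mathcal O(\log n)$,

$$\|O\|_{\rm LS}^2\le n^{\mathcal O(1)}\,2^{-n}\|O\|_F^2 . \tag{2}$$

The depth constant is specified in their proof, which assumes $d\ge\alpha d_*-\mathcal O(1)$ for some $\alpha>1$, where

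$$d_*:=\frac{\log n}{\log(25/16)} .$$

The difficulty is to show that no eigenvalue of the measurement channel is much smaller than $2^{-n}$. Ref. [2] does so in two stages:

1. Weingarten calculus turns an eigenvalue into a partition function on a hexagonal lattice, which is resummed into a domain wall model on a triangular lattice.
2. The models at finite and infinite depth are compared by bounding the total weight of configurations with any number of long domain walls.

Here, we give a proof that needs neither stage. It consists of the average over one gate, an induction over single arcs of the ring, and a union bound. Beyond linear algebra, it uses only that Clifford gates permute the non-identity Pauli strings transitively, up to sign.

Several ingredients are known. The averaging rule for swap operators and its use for purities appear in Refs. [6, 7], and Ref. [8] treats intervals of a ring. Our random set is the endpoint of the biased random walk of Dalzell, Hunter-Jones and Brandão [9]. Ippoliti et al. [10] identified the local relaxation rate $(4/5)^2$ and the resulting depth scale for shallow shadows. They pass from local to global information by Jensen's inequality, which bounds the squared shadow norm of a contiguous weight-$k$ string by roughly $2.28^k$, and they obtain the base $2$ within a mean-field approximation.

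Closest in method is the work of Heinrich et al. [11]. They also expand the second moment in swap operators and control all nontrivial coefficients by one scalar. Their scalar is the collision probability, so the anticoncentration theorem of Ref. [9], with its own domain wall count, is needed as input. Our contribution is the observation that, for the shadow eigenvalues, a two-qubit purity suffices. Cho et al. [14] use sums of local purities for the opposite purpose, namely to prove lower bounds on depth.

Brickwork circuits are now also known to form relative-error unitary designs at logarithmic depth [12–14]. Those proofs are considerably longer than ours. Moreover, as a black box, design error $\epsilon$ fixes an eigenvalue only up to an additive $\mathcal O(\epsilon)$, far above the scale $2^{-n}$. Finally, Ref. [15] proves a worst-case variance bound for a different ensemble, made of two layers of large Clifford blocks.

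## II. Notation and overview

The qubits $[n]=\{1,\dots,n\}$ lie on a ring, with $n\ge2$ even. An *arc* is a set of consecutive qubits. We count $\emptyset$ and $[n]$ as arcs. The letters $P,Q$ denote Pauli strings without phases, $\operatorname{supp}P$ is the set of qubits on which $P$ is not the identity, and $|P|$ is its size. For an observable $O=\sum_P\beta_PP$ we have $\|O\|_F^2=2^n\sum_P\beta_P^2$.

On two copies of the system, $F_A$ swaps the two copies of each qubit in $A\subseteq[n]$. Thus

$$F_A=2^{-|A|}\sum_{\operatorname{supp}P\subseteq A}P\otimes P,\qquad \operatorname{tr}F_A=2^{2n-|A|}, \tag{3}$$

and $\operatorname{tr}(\rho^{\otimes2}F_A)$ is the purity of the reduced state of $\rho$ on $A$.

Section III recalls the protocol and Section IV outlines the argument. Section V introduces the random set, and Section VI states the guarantees. Appendices A–D contain the complete proof of Eqs. (1) and (2). Appendices E and F prove two complements that are not needed for it.

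## III. The shallow shadows protocol

Let $d\ge1$ and $U=L_1L_2\cdots L_d$, so that layers are numbered starting from the measurement. Each $L_k$ applies independent, uniformly random two-qubit Clifford gates to $n/2$ disjoint pairs, called the *bricks* of layer $k$. The layers alternate between the pairings $\{1,2\},\{3,4\},\dots$ and $\{2,3\},\dots,\{n,1\}$. A layer of random single-qubit Clifford gates at either end does not change the distribution of $U$, so this is the ensemble of Ref. [2].

One applies $U$ and measures in the computational basis. The *measurement channel* is

$$\mathcal M(X)=\mathbb E_U\sum_{b\in\{0,1\}^n}\langle b|UXU^\dagger|b\rangle\;U^\dagger|b\rangle\langle b|U .$$

On outcome $b$, the estimate of $\operatorname{tr}(\rho O)$ is $\langle b|U\mathcal M^{-1}(O)U^\dagger|b\rangle$. Its second moment, averaged over any ensemble of input states with mean $\mathbb I/2^n$, is

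$$\|O\|_{\rm LS}^2:=2^{-n}\,\mathbb E_U\sum_b\langle b|U\mathcal M^{-1}(O)U^\dagger|b\rangle^2 .$$

The following formulas are standard [2, 5]. We rederive them in Appendix A.

**Lemma 1.** *Let $t_P:=\mathbb E_U\langle0|UPU^\dagger|0\rangle^2$. Then $\mathcal M(P)=t_PP$, and*

$$t_P=\mathbb E_U\,3^{-|UPU^\dagger|}>0,\qquad \|O\|_{\rm LS}^2=\sum_P\frac{\beta_P^2}{t_P}.$$

We will compare $t_P$ with $t_\infty:=1/(2^n+1)$, its value for a global Clifford unitary and $P\ne\mathbb I$.

## IV. Overview of the method

> **Bounding the eigenvalues**
>
> 1. Construct a random set of qubits $S$ such that every $t_P$ is at least $\Pr(S=[n])$.
> 2. By symmetry, $S=\emptyset$ is exactly $2^n$ times as likely as $S=[n]$. So it suffices to show that $S$ is rarely anything else.
> 3. Any other value of $S$ contains a brick. Take a union bound over the $n/2$ bricks.
> 4. Read off the probability of containing a given brick from a two-qubit purity.

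Step 2 replaces an exponentially unlikely event by a likely one. This is why a union bound is accurate enough.

## V. Representation of the measurement channel by a random set

**Lemma 2.** *There is a random set $S\subseteq[n]$, always a union of bricks of layer $d$, such that*

$$t_P=\Pr(\operatorname{supp}P\subseteq S)\quad\text{for every }P,$$

*and*

$$\Pr(S=\emptyset)=2^n\Pr(S=[n]).$$

The proof is in Appendix B. It shows that two copies of $U^\dagger|0\rangle$ average to a convex combination of the normalized swaps $F_A/\operatorname{tr}F_A$, and takes the weights as the distribution of $S$. The same $S$ serves all Pauli strings, so no separate reduction to fully supported strings is needed.

## VI. Performance guarantees

The only estimate we need about $S$ concerns a single brick. It is proved in Appendix C.

**Lemma 3.** *For every brick $g$ of layer $d$,*

$$\Pr(g\subseteq S)\le t_\infty+\frac4{15}\left(\frac45\right)^{2d-2}.$$

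The union bound, carried out in Appendix D, now gives the main theorem.

**Theorem 4.** *Let $n\ge2$ be even and $d\ge1$.*

*(a) Every Pauli string satisfies*

$$t_P\ge\frac1{2^n+1}\left[1-\frac n6\left(\frac45\right)^{2d-2}\right]. \tag{4}$$

*If $d\ge\alpha d_*$ with $\alpha\ge1$, then every observable satisfies*

$$\|O\|_{\rm LS}^2\le\frac{1+2^{-n}}{1-\frac{25}{96}n^{1-\alpha}}\,\|O\|_F^2\le2\|O\|_F^2 .$$

*(b) If the support of each Pauli string occurring in $O$ has diameter at most $l$, then*

$$\|O\|_{\rm LS}^2\le3^{2l+2d+1}\,2^{-n}\|O\|_F^2 .$$

*For $l,d=\mathcal O(\log n)$, the factor $3^{2l+2d+1}$ is $n^{\mathcal O(1)}$.*

This contains Eqs. (1) and (2). Neither tracelessness nor the correction factor in Eq. (1) is needed.

The appendix of Ref. [2] also gives a finer eigenvalue bound for short strings. It follows by applying Eq. (4) to a smaller ring, as shown in Appendix E.

**Corollary 5.** *If $P$ is supported in an arc of $\ell\ge1$ qubits, then Eq. (4) holds with $n$ replaced by $m=\min\{n,\ell+2d\}$.*

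To compare constants, put $x=m(16/25)^d$. The explicit estimates of Ref. [2] amount to $(2^m+1)t_P\ge1-16x/(18-9x)$ for $x<18/25$. Corollary 5 gives the stronger bound $(2^m+1)t_P\ge1-25x/96$.

Finally, the condition on the depth is necessary to leading order. We prove the following in Appendix F.

**Proposition 6.** *If $2d<n$ and $\operatorname{supp}P=[n]$, then*

$$\frac{\|P\|_{\rm LS}^2}{\|P\|_F^2}\ge\exp\left[\Big\lfloor\frac n{2d}\Big\rfloor\frac2{15d}\left(\frac45\right)^{2d-2}\right].$$

For $d\le\alpha d_*$ with fixed $\alpha<1$, the right-hand side is $\exp[\Omega(n^{1-\alpha}/\log^2n)]$, so Eq. (1) fails. The hypothesis $d=\Theta(\log n)$ in Eq. (1) must therefore be read with a sufficiently large constant, and Theorem 4 attains the smallest possible one.

## VII. Discussion

The random set explains why this guarantee is easier to prove than anticoncentration. By Eq. (B3) below, the average collision probability of $U^\dagger|0\rangle$ equals $2^{-n}\,\mathbb E\,2^{|S|}$. This exponential moment is sensitive to rare sets with many components. A lower bound on the shadow eigenvalues needs only the first moment of $|S|$, which is a sum of local terms.

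Lemma 2 and the union bound hold for any fixed sequence of pairings of the qubits. The ring geometry enters the proof of Eq. (4) only through Lemma 3, so for another architecture it suffices to estimate two-qubit purities. Like the theorem of Ref. [2], our result concerns the locally scrambled norm. The worst-case shadow norm of a general observable involves third moments, which this argument does not control.

## Appendix A: Proof of Lemma 1

The operator $UPU^\dagger$ is a Pauli string up to sign. Either it is diagonal with entries $\pm1$, or its diagonal vanishes. Hence $t_P$ is the probability that it is diagonal, and $\mathcal M(P)=t_PP$.

Append a layer of random single-qubit Clifford gates to $U$, which leaves its distribution unchanged. This layer makes each non-identity factor diagonal independently with probability $1/3$. So $t_P=\mathbb E\,3^{-|UPU^\dagger|}$.

Finally, set $X=\mathcal M^{-1}(O)=\sum_P\beta_PP/t_P$. The definitions give

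$$\|O\|_{\rm LS}^2=2^{-n}\operatorname{tr}\big(X\mathcal M(X)\big)=2^{-n}\operatorname{tr}(XO)=\sum_P\beta_P^2/t_P .\qquad\square$$

## Appendix B: Proof of Lemma 2

Define

$$\mathcal T_k(X)=\mathbb E\big[(L_k^\dagger)^{\otimes2}XL_k^{\otimes2}\big],\qquad \omega_k=\mathcal T_k\cdots\mathcal T_1\big(|0\rangle\langle0|^{\otimes2}\big),$$

so that $t_P=\operatorname{tr}(\omega_d\,P\otimes P)$.

Consider the average over one gate, on a brick $g=\{i,j\}$. If $P\ne Q$, it sends $P\otimes Q$ to zero, because some Pauli anticommutes with exactly one of $P,Q$ and can be absorbed into the gate. If $P\neq\mathbb I$, it sends $P\otimes P$ to the mean of the fifteen non-identity terms $Q\otimes Q$, which is $(4F_g-\mathbb I)/15$ by Eq. (3). Both $2F_{\{i\}}$ and $16\,|00\rangle\langle00|^{\otimes2}$ consist of the identity, three non-identity terms $P\otimes P$, and possibly terms with $P\neq Q$. Therefore

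$$F_{\{i\}}\mapsto\tfrac25(\mathbb I+F_g), \tag{B1}$$

$$|00\rangle\langle00|^{\otimes2}\mapsto\tfrac1{20}(\mathbb I+F_g). \tag{B2}$$

The operators $\mathbb I$ and $F_g$ are fixed.

Apply Eq. (B2) to the first layer and Eq. (B1) to the later ones. By induction, $\omega_k$ is a nonnegative combination of swaps $F_A$, where each $A$ is a union of bricks of layer $k$. Since $\operatorname{tr}\omega_d=1$, we may write

$$\omega_d=\sum_Ap_A\frac{F_A}{\operatorname{tr}F_A} \tag{B3}$$

with $p$ a probability distribution. Let $S$ have distribution $p$. By Eq. (3), the ratio $\operatorname{tr}(F_A\,P\otimes P)/\operatorname{tr}F_A$ is $1$ if $\operatorname{supp}P\subseteq A$, and $0$ otherwise. This proves the first claim.

Since $\omega_d$ is a mixture of states $|\psi\rangle\langle\psi|^{\otimes2}$, we have $F_{[n]}\omega_d=\omega_d$. The swaps are linearly independent, and $F_{[n]}F_A=F_{[n]\setminus A}$. So $F_\emptyset$ and $F_{[n]}$ have equal coefficients in Eq. (B3), that is, $p_\emptyset/4^n=p_{[n]}/2^n$. $\square$

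## Appendix C: Proof of Lemma 3

The state $\omega_\infty=(\mathbb I+F_{[n]})/(4^n+2^n)$ is fixed by every $\mathcal T_k$. Define the excess purity

$$\Delta_k(A):=\operatorname{tr}\big[(\omega_k-\omega_\infty)F_A\big]=\operatorname{tr}(\omega_kF_A)-\frac{2^{|A|}+2^{n-|A|}}{2^n+1}.$$

We claim that $\Delta_k(A)\le(4/5)^{2k-2}$ for every arc $A$ that is a union of bricks of layer $k$. For $k=1$ this holds because purities are at most $1$. For $A=\emptyset$ and $A=[n]$ we have $\Delta_k(A)=0$.

Now let $k\ge2$ and let $A$ be any other such arc. Then $\mathcal T_k(F_A)=F_A$. Exactly two bricks of layer $k-1$ have one qubit inside $A$ and one outside, one at each end. Equation (B1) gives

$$\mathcal T_{k-1}\mathcal T_k(F_A)=\left(\tfrac25\right)^2\sum_{A'}F_{A'},$$

where $A'$ runs over the four arcs obtained by moving each end of $A$ one step in or out. These are unions of bricks of layer $k-1$.

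Each $\mathcal T_j$ is an average over a group, and hence a self-adjoint projection for the trace inner product. In particular, $\omega_k-\omega_\infty=\mathcal T_k\mathcal T_{k-1}(\omega_{k-1}-\omega_\infty)$. Moving the two maps onto $F_A$ yields

$$\Delta_k(A)=\left(\tfrac25\right)^2\sum_{A'}\Delta_{k-1}(A'). \tag{C1}$$

The claim follows by induction, since $4(2/5)^2=(4/5)^2$.

Let $g$ be a brick of layer $d$. The set $S$ either contains $g$ or misses it. So by Lemma 2, all fifteen non-identity strings on $g$ have $t_P=\Pr(g\subseteq S)$. Equation (3) then gives $\operatorname{tr}(\omega_dF_g)=\frac14[1+15\Pr(g\subseteq S)]$, while $\operatorname{tr}(\omega_\infty F_g)=\frac14[1+15t_\infty]$. Hence

$$\Pr(g\subseteq S)=t_\infty+\tfrac4{15}\Delta_d(g), \tag{C2}$$

and the claim finishes the proof. $\square$

## Appendix D: Proof of Theorem 4

(a) Let $q=\Pr(S=[n])$, and let $r$ be the probability that $S$ is neither $\emptyset$ nor $[n]$. By Lemma 2 we have $1=2^nq+q+r$, and so

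$$t_P\ge q=(1-r)\,t_\infty\quad\text{for every }P .$$

A nonempty $S$ contains one of the $n/2$ bricks of layer $d$. The union bound and Lemma 3 give

$$r\le\sum_g\big[\Pr(g\subseteq S)-q\big]\le\frac n2\left[r\,t_\infty+\frac4{15}\left(\frac45\right)^{2d-2}\right].$$

Since $nt_\infty/2\le1/5$ for $n\ge2$, this rearranges to $r\le\frac n6(4/5)^{2d-2}$, which proves Eq. (4).

If $d\ge\alpha d_*$, then $(16/25)^d\le n^{-\alpha}$ and so $r\le\frac{25}{96}n^{1-\alpha}$. By Lemma 1,

$$\|O\|_{\rm LS}^2\le\frac{2^n+1}{1-r}\sum_P\beta_P^2=\frac{1+2^{-n}}{1-r}\|O\|_F^2 .$$

For $\alpha\ge1$ the prefactor is at most $\frac54\cdot\frac{96}{71}<2$.

(b) Each string $P$ occurring in $O$ is supported in an arc of at most $2l+1$ qubits. Each layer extends this arc by at most one qubit at each end, so $|UPU^\dagger|\le2l+2d+1$. Lemma 1 gives $t_P\ge3^{-(2l+2d+1)}$, and with it the stated bound. $\square$

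## Appendix E: Proof of Corollary 5

We may assume that $m=\ell+2d<n$ and that the claimed lower bound is positive. Conjugate $P$ by $L_d,\dots,L_1$ in turn. After $j$ layers, the result is supported in a fixed arc $A_j$ made of bricks of the layer just applied. Here $|A_1|\le\ell+2$, and $A_{j+1}$ is $A_j$ with one qubit added at each end. So $m'=|A_d|$ is even and at most $m$.

Join the ends of $A_d$ to form a brickwork circuit on a ring of $m'$ qubits. The new brick joining the ends does not occur in $L_1$. Before $L_1$ is applied, the evolving string is the identity on both end qubits, so gates on this brick have no effect. Thus $t_P$ is the same on both rings. Apply Eq. (4) on the small ring and use $m'\le m$. $\square$

## Appendix F: Proof of Proposition 6

By Lemmas 1 and 2, the ratio in question is $1/(2^nt_P)=1/\Pr(S=\emptyset)$.

We first show that

$$\Delta_k(A)\ge\frac{|A|}{4d}\left(\frac45\right)^{2k-2}$$

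for all arcs $A$ made of bricks of layer $k$ with $|A|\le2(d-k+1)$. The empty arc is trivial, and all the others have $2\le|A|\le2d\le n-2$. For $k=1$, the purity $\operatorname{tr}(\omega_1F_A)$ equals $1$, while

$$\operatorname{tr}(\omega_\infty F_A)\le\frac{4+2^{n-2}}{2^n+1}<\frac12$$

because $n\ge4$. So $\Delta_1(A)\ge1/2\ge|A|/(4d)$. The induction step is Eq. (C1), since the four arcs $A'$ have lengths at most $|A|+2$ and mean length $|A|$. Taking $k=d$ and using Eq. (C2), we obtain

$$\Pr(g\subseteq S)\ge s:=\frac2{15d}\left(\frac45\right)^{2d-2}$$

for every brick $g$ of layer $d$.

After normalizing traces, Eqs. (B1) and (B2) both have the output $\frac45\cdot\frac{\mathbb I}{16}+\frac15\cdot\frac{F_g}4$ on a brick. So $S$ can be sampled with one independent coin per gate. In layer 1, include each brick with probability $1/5$. In each later layer, a brick with exactly one qubit in the current set is added with probability $1/5$ and removed otherwise.

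The event $g\subseteq S$ depends only on the coins of gates inside the arc of $2d$ qubits centred on $g$. We can choose $\lfloor n/(2d)\rfloor$ bricks of layer $d$ for which these arcs are disjoint, and the corresponding events are then independent. Hence

$$\Pr(S=\emptyset)\le(1-s)^{\lfloor n/(2d)\rfloor}\le e^{-s\lfloor n/(2d)\rfloor}.\qquad\square$$
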